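# Fewer than δ/ε Communication Rounds for Monotone Variational Inequalities in the Entropy Setup

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bregman method PAUS of Beznosikov, Dvinskikh, Bylinkin, Semenov and Gasnikov solves distributed monotone variational inequalities under $\delta$-similarity in about $\delta/\varepsilon$ communication rounds. We show that this rate can be beaten in its main non-Euclidean example, a product of simplices. For every monotone $L$-Lipschitz operator, $\tilde O((L/\varepsilon)^{2/3})$ rounds suffice. Similarity gives the further bound $\tilde O((\delta/\varepsilon)^{2/3}(L/\varepsilon)^{1/6})$ for $\varepsilon\le\delta^2/L$. If the server's operator and the residual are both monotone, the bound becomes $\tilde O((\delta/\varepsilon)^{2/3})$. Each round carries $O(1)$ vectors per node, and no regularity of the Jacobian is assumed. The main tool is a smoothing with adjustable correlations, which pays for the drift of the Jacobian that the server learns.

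## 1 Introduction

Monotone variational inequalities (VIs) include convex minimization and convex-concave games. We study the problem

$$\text{find } z^*\in\mathcal Z:\quad \langle F(z^*),z-z^*\rangle+g(z)-g(z^*)\ge0\quad\forall z\in\mathcal Z,$$

where $g$ is convex and $F=\frac1m\sum_{r=1}^mF_r$ is monotone. Node $r$ holds $F_r$, and node 1 is the server. Accuracy is measured by

$$\mathrm{Gap}(z)=\max_{u\in\mathcal Z}\{\langle F(u),z-u\rangle+g(z)-g(u)\},$$

and cost by the number of communication rounds.

### 1.1 Similarity

When the nodes hold similar data, the residual $Q=F-F_1$ has a small Lipschitz constant $\delta$. The main theorem of Beznosikov et al. [1, Theorem 3.2 and Corollary 3.3] states that PAUS reaches expected gap $\varepsilon$ in

$$O\big(D\delta/\varepsilon+D\sigma^2/\varepsilon^2\big)$$

rounds. Here $D$ is the Bregman radius and $\sigma^2$ is the oracle variance. Local batching removes the second term, so the obstacle is $\delta/\varepsilon$. The known matching lower bound [2] is Euclidean. It does not cover the entropy setup, which motivates [1].

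### 1.2 Related works

**Distributed methods exploiting similarity.** This line of work starts with DANE [3]. The rate $\delta/\varepsilon$ for Euclidean saddle problems is due to [2, 4], and [1] extends it to Bregman setups. Obzherin et al. [5] learn the Jacobian of $Q$ on the server. They assume a Lipschitz Jacobian, and each of their $O(\varepsilon^{-2/3})$ iterations may take as many rounds as the dimension.

**Methods on the simplex.** Mirror Prox [6] needs $\tilde O(L/\varepsilon)$ operator values. For matrix games, Karmarkar, O'Carroll and Sidford [7] need only $\tilde O(\varepsilon^{-2/3})$ matrix-vector products. This is optimal up to logarithms for deterministic [8] and randomized [9] methods. The paper [7] is the closest to ours, and its analysis relies on the Jacobian being constant. Loginov et al. [10] obtain a faster rate for nonlinear VIs on the simplex in terms of the Euclidean Lipschitz constant, which can exceed $L$ by a factor of the dimension.

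**Borrowed techniques.** Our prediction and correction steps follow PAUS. Learning a matrix in a local Frobenius norm comes from [7]; see also [11]. The stepsize rule is of Monteiro–Svaiter type [12]. Querying at running averages appears in [13], and feeding the learner differences of scaled operator values appears in [14]. Our penalty on changing weights resembles the negative regret terms of [15]. Randomized smoothing was used to save rounds in [16]. Our smoothing is a Poisson variant of the Goodman–Sharma operator [17], adapted to vector fields and extended by correlated pairs.

### 1.3 Contribution

- For all monotone $L$-Lipschitz operators on a product of simplices, we obtain $\tilde O((L/\varepsilon)^{2/3})$ rounds. Thus nonlinear, non-potential VIs admit the exponent known for matrix games.
- Under similarity and for $\varepsilon\le\delta^2/L$, we obtain $\tilde O\big(\frac\delta\varepsilon(L\varepsilon/\delta^2)^{1/6}\big)$ rounds.
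- If $F_1$ and $Q$ are monotone, we obtain $\tilde O((\delta/\varepsilon)^{2/3})$ rounds. This covers the matrix games used in the experiments of [1].

These results concern communication. The nodes make polynomially many local oracle calls. The server solves a fixed-point problem exactly, and we do not bound its running time.

**Paper organization.** Section 2 fixes the setting. Section 3 gives the method and the main theorem, and Section 4 extends it to polytopes. The proofs for Section 3 are in Appendix A.

## 2 Preliminaries

**Notation.** Let $\mathcal Z\subset\mathbb R^d$, $d\ge2$, be a product of $B$ probability simplices, with center $z_0$. Index $i$ lies in block $b(i)$, and $z^b$ is $z$ with all blocks except $b$ set to zero. The symbols $\lesssim$, $O(\cdot)$ and $C$ hide constants that depend only on $B$. Lipschitz constants of operators are taken from $\ell_1$ to $\ell_\infty$.

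Matrices are treated as arrays of entries in norms and inner products. The product $\circ$, logarithms, quotients, minima and maxima act entrywise. Put

$$V(u,v)=\langle u,\log(u/v)\rangle,\qquad H(u,v)=\|\sqrt u-\sqrt v\|_2,\qquad \|v\|_x^2=\sum_iv_i^2/x_i,$$

and $I(x,x')=\langle\log(x'/x),x'-x\rangle=\int_0^1\|x'-x\|^2_{(1-s)x+sx'}\,ds$. For positive arrays,

$$H^2(u,v)\le\|u-v\|_1,\qquad\|u-v\|_{\max(u,v)}\le2H(u,v).$$

On $\mathcal Z$ we also have $H^2\le V$ and $\|u-v\|_1\lesssim H(u,v)$.

In one round, the server broadcasts $O(1)$ vectors of length $d$ and each node returns one. All parties share a random string. The server knows $F_1$ and $g$.

**Assumption 2.1 (Monotonicity).** $F$ is monotone on $\mathcal Z$, and $g$ is convex and continuous.

**Assumption 2.2 (Lipschitzness).** $F$ is $L$-Lipschitz.

**Assumption 2.3 ($\delta$-similarity).** $Q=F-F_1$ is $\delta$-Lipschitz.

**Assumption 2.4 (Stochastic oracle).** The average $F(z,\xi)$ of the nodes' oracle answers is unbiased, and $\mathbb E\|F(z,\xi)-F(z)\|_\infty^2\le\sigma^2$.

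These follow from the standing assumptions of [1], with $L\le L_{F_1}+\delta$. Enlarging the constants if necessary, we take $\delta,L\ge\varepsilon$. Fix a known bound

$$G\ge\delta+L+\|F(z_0)\|_\infty+\max g-\min g,$$

and put $\Lambda=\log(dG/\varepsilon)$. The notation $\tilde O$ hides powers of $\Lambda$.

## 3 Monotone case

### 3.1 Smoothed operator

Fix $n\ge4$. Let $\Omega$ be the convex set of entrywise positive pairs $x=(z,w)\in\mathcal Z\times\mathbb R^{d\times d}$ with $\sum_j(w_{ij}+w_{ji})\le z_i/2$ for all $i$. A *cluster* $\alpha$ is a single index $(i)$ or an ordered pair $(i,j)$. The cluster intensities are

$$\pi_{(i)}=z_i-\sum_j(w_{ij}+w_{ji}),\qquad\pi_{(i,j)}=w_{ij}.$$

Independently for each $\alpha$, draw $K_\alpha\sim\mathrm{Poisson}(n\pi_\alpha)$ copies of $\alpha$. Let $\omega$ be the multiset of all indices drawn, let $N_b(\omega)$ count those in block $b$, and put $\nu_b(\omega)=n/(N_b(\omega)+1)$.

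Given $\omega$, define a random point $X_\omega\in\mathcal Z$ with independent blocks. Block $b$ is a convex combination of $z_0^b$ and the $N_b(\omega)$ vertices $e_i$ listed in $\omega$, with $\mathrm{Dirichlet}(1,\dots,1)$ weights. Write $\nabla_j\varphi(\omega)=\varphi(\omega+j)-\varphi(\omega)$.

**Definition 3.1.** For an operator $P$, let $P_0=P-P(z_0)$ and

$$\gamma_i(\omega)=\nu_{b(i)}(\omega)\,\mathbb E\big[\langle P_0(X_{\omega+i}),\,e_i-X_{\omega+i}^{b(i)}\rangle\mid\omega\big].$$

Set

$$[\mathcal SP(x)]_i=[P(z_0)]_i+\mathbb E\gamma_i(\omega),\qquad[\mathcal JP(x)]_{ij}=n\,\mathbb E\nabla_j\gamma_i(\omega).$$

These formulas make sense for all positive intensities, so we may differentiate in any direction. We also use the *version without pairs*, in which $w$ is deleted and $x=z$. Both lemmas below hold for it with the same proofs.

**Lemma 3.2.** Let $P$ be $L_P$-Lipschitz. Then $\mathcal JP=\partial_z\mathcal SP$, and each coordinate $f$ of $\mathcal SP$ satisfies at every $x\in\Omega$:

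- (a) $|Df[\dot x]|\le C_1L_P\|\dot x\|_1$, where $C_1=C_1(B)$;
- (b) $|D^2f[\dot x,\dot x']|\lesssim L_P\sqrt n\,\|\dot x\|_1\|\dot x'\|_x$;
- (c) $|D^kf[\dot x,\dots,\dot x]|\lesssim L_P\sqrt{k!}\,(C\sqrt n\,\|\dot x\|_x)^k$ for all $k\ge1$.

**Lemma 3.3.** Let $P$ also be monotone. For $x=(z,w)$ and $x'=(z',w')$ in $\Omega$, and $u\in\mathcal Z$:

- (a) $\langle\mathcal SP(x),z-u\rangle\ge\langle P(u),z-u\rangle-CL_P/n$;
- (b) $\langle\mathcal SP(x')-\mathcal SP(x),z'-z\rangle+\frac1n\langle\mathcal JP(x')-\mathcal JP(x),w'-w\rangle\ge-\frac{CL_P}n\,I(x,x')$.

The proofs are in Appendices A.1 and A.2. Part (b) is the central fact: the smoothed operator and its scaled Jacobian together form an almost monotone operator of $(z,w)$.

### 3.2 Main algorithm

Let $\kappa=\kappa(B)\le1/4$ be a sufficiently small constant. Put

$$A=\Lambda/\varepsilon,\qquad n=\Lambda AL_P/\kappa,\qquad R=\mathcal SQ,\qquad J=\mathcal JQ.$$

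The method has two modes.

| Mode | Extra requirement | $P$ | $L_P$ | $U(x)$ | $\theta$ | Pairs |
|---|---|---|---|---|---|---|
| I | $F_1$, $Q$ monotone | $Q$ | $\delta$ | $F_1(z)$ | $\kappa\Lambda^{-1/2}$ | yes |
| II | none | $F$ | $L$ | $\mathcal SF_1(x)$ | $\kappa\Lambda^{-1/2}n^{-1/4}$ | no |

In both modes, the server knows $U$, the operator $F-P$ is monotone, and $U+R=(F-P)+\mathcal SP$.

The server keeps a model $M$ of $J$ with $\|M\|_\infty\le C_1\delta$. The model steers the pair intensities through

$$v(c,M)_{ij}=\frac{c_ic_j}{48B}\Big(2+\frac{M_{ij}}{C_1\delta}\Big).$$

In mode II the components $v$ and $w$ are deleted. Below, "$\approx$" means an $\ell_\infty$-error of at most $\zeta=\theta/(AT_{\max})$, with $T_{\max}$ from Lemma 3.4.

---

**Algorithm 1.** Set $q_0=y_0=c_0=z_0$, $M_1=0$, $x_0=(z_0,v(c_0,0))$ and $\tau_0=1/G$. Collect $\hat R_0\approx R(x_0)$. For $t=1,2,\dots$, while $\tau_{t-1}<A$:

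**1.** Put $\bar q_t^{\,0}=(q_{t-1},v(c_{t-1},M_t))$ and $\bar\beta_t=1/(\sqrt n\,\|\bar q_t^{\,0}\|_{x_{t-1}})$. Collect a vector polynomial $\tilde R_t$ with
$$\tilde R_t(\beta)\approx R\big((1-\beta)x_{t-1}+\beta\bar q_t^{\,0}\big)\quad\text{for all }\beta\in[0,\bar\beta_t].$$

**2.** On the server, find $\beta_t>0$ and a positive $q_t\in\mathcal Z$ satisfying (1) and (2), where
$$c_t=\min\{2q_t,\max\{q_t,c_{t-1}\}\},\qquad\bar q_t=(q_t,v(c_t,M_t)),$$
$$x_t=(z_t,w_t)=(1-\beta_t)x_{t-1}+\beta_t\bar q_t,\qquad\tau_t=\frac{\tau_{t-1}}{1-\beta_t},\qquad a_t=\beta_t\tau_t,$$
$$s_t=q_t-q_{t-1},\qquad\mu_t^2=H^2(q_t,q_{t-1})+\|c_t-c_{t-1}\|_1,$$
$$\hat\ell_t=\tau_t\big(U(x_t)+\tilde R_t(\beta_t)\big)+a_tM_ts_t-\tau_{t-1}\big(U(x_{t-1})+\hat R_{t-1}\big).$$
The conditions are
$$\beta_t=\min\Big\{\bar\beta_t,\ \frac1{\sqrt n\,\|\bar q_t\|_{x_t}},\ \frac\theta{\delta\mu_t\sqrt{A\tau_{t-1}}}\Big\},\tag{1}$$
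$$\Big\langle\hat\ell_t+\log\frac{c_t}{c_{t-1}}+\log\frac{q_t}{y_{t-1}},\,u-q_t\Big\rangle+a_t\big(g(u)-g(q_t)\big)\ge0\quad\forall u\in\mathcal Z.\tag{2}$$

**3.** Collect $\hat R_t\approx R(x_t)$ and $\hat r_t\approx r_t:=(J_t-M_t)s_t$, where $J_t=J(x_t)$.

**4.** Put $h_t=\tau_t(\hat R_t-\tilde R_t(\beta_t))-a_tM_ts_t$ and $y_t=\arg\min_{y\in\mathcal Z}\{\langle h_t,y\rangle+V(y,q_t)\}$.

**5.** Put $\tilde c_t=\max(c_t,c_{t-1})$ and $\eta_t=a_t^2\delta^2A/(16\theta^2\tau_{t-1})$. Obtain $M_{t+1}$ by clipping the entries of $M_t+\eta_t\hat r_t(s_t/\tilde c_t)^\top$ to $[-C_1\delta,C_1\delta]$.

Return the last iterate $z_T$.

---

No matrix is transmitted. The nodes reconstruct $M_t$ and $w_t$ from the broadcasts of $\beta_t$, $q_t$ and $\hat r_t$.

**Lemma 3.4.** Step 2 always has a solution, and $T\le T_{\max}$ for a number $T_{\max}=e^{O(\Lambda)}$ known in advance. For any $p\in(0,1)$, all accuracy requirements can be met with probability at least $1-p$, using $O(\Lambda)$ rounds per iteration and $\mathrm{poly}(d,G/\varepsilon,\sigma/\varepsilon,1/p)$ local oracle calls.

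The proof is in Appendix A.3. From now on we work on this event. Define

$$\mathcal D=\sum_t\big[V(q_t,y_{t-1})+\|c_t-c_{t-1}\|_1\big],\qquad\mathcal E=\sum_tV(q_t,y_t),$$

$$\mathcal W=\frac1n\sum_t\langle\tau_tJ_t-\tau_{t-1}J_{t-1},\,v(c_t,M_t)\rangle\ \text{ in mode I},\qquad\mathcal W=0\ \text{ in mode II}.$$

They measure the movement, the prediction error, and the loss of the variable $w$.

**Lemma 3.5 (Descent).** $\ \tau_T\,\mathrm{Gap}(z_T)+\mathcal D/4\le C\Lambda+C\kappa\mathcal D+\mathcal E+\mathcal W.$

**Lemma 3.6 (Prediction error).** $\ 2\mathcal E+\mathcal W\le C\kappa(1+\mathcal D).$

The constants in these two lemmas do not depend on $\kappa$. The proofs are in Appendices A.4 and A.5.

The idea behind Lemma 3.6 is as follows. Tracking a moving Jacobian costs the learner a weighted sum of the terms $-\langle M_t,J_t-J_{t-1}\rangle$. By the choice of $v$, the same sum appears in $\mathcal W$ with the opposite sign.

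**Theorem 3.7.** Let Assumptions 2.1–2.4 hold. With probability at least $1-p$, Algorithm 1 returns $z_T$ with $\mathrm{Gap}(z_T)\lesssim\varepsilon$, and the number of communication rounds is

$$\tilde O\Big(\Big(\frac\delta\varepsilon\Big)^{2/3}\Big)\ \text{ in mode I},\qquad\tilde O\Big(\Big(\frac\delta\varepsilon\Big)^{2/3}\Big(\frac L\varepsilon\Big)^{1/6}+\Big(\frac L\varepsilon\Big)^{1/2}\Big)\ \text{ in mode II}.$$

**Corollary 3.8.** Under Assumptions 2.1–2.4 alone, a point with $\mathbb E\,\mathrm{Gap}\le\varepsilon$ can be found in

$$\tilde O\Big(\min\Big\{\Big(\frac L\varepsilon\Big)^{2/3},\ \Big(\frac\delta\varepsilon\Big)^{2/3}\Big(\frac L\varepsilon\Big)^{1/6}+\Big(\frac L\varepsilon\Big)^{1/2}\Big\}\Big)\ \text{ communication rounds.}$$

Both are proved in Appendix A.6. For $\varepsilon\le\delta^2/L$, the second expression is at most $2(\delta/\varepsilon)(L\varepsilon/\delta^2)^{1/6}$. The first expression takes over for $\varepsilon\le\delta^4/L^3$. For $\varepsilon>\delta^2/L$, we improve on PAUS only in mode I.

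## 4 Extension to polytopes

**Corollary 4.1.** Let $\mathcal Z=\mathrm{conv}\{u_1,\dots,u_k\}$ have diameter $\rho$ in an arbitrary norm, and let the assumptions hold for this norm and its dual. Then the bounds of Theorem 3.7 and Corollary 3.8 hold with $(d,\delta,L)$ replaced by $(k,\delta\rho^2,L\rho^2)$.

*Proof.* For $z$ in the simplex of $\mathbb R^k$, put $\phi(z)=\sum_jz_ju_j$. Define $g^\sharp(z)=g(\phi(z))$ and $[F^\sharp_r(z)]_i=\langle F_r(\phi(z)),u_i-u_1\rangle$. Then

$$\langle F^\sharp(z),z'-z''\rangle=\langle F(\phi(z)),\phi(z')-\phi(z'')\rangle,$$

so monotonicity and the gap are preserved. The Lipschitz bounds follow from $\|\phi(z)-\phi(z')\|\le\rho\|z-z'\|_1$. Apply Section 3 to $F^\sharp$ and $g^\sharp$. ∎

For example, the $\ell_1$-ball has $k=2d$.

## 5 Conclusion

In the entropy setup, every Lipschitz monotone VI can be solved in a number of rounds that grows as $\varepsilon^{-2/3}$ up to logarithms. By [8, 9], this exponent is optimal for protocols that access a matrix game through matrix-vector products. We prove no lower bound for arbitrary messages. We also leave open whether the dependence on $L$ is necessary, and whether the server step can be done in polynomial time.

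## A Appendix with missing proofs

### A.1 Proof of Lemma 3.2

Put $\nu=\max_b\nu_b$. Adding indices to $\omega$ can only decrease $\nu$. Each $N_b$ dominates a $\mathrm{Poisson}(n/2)$ variable $N$, and $\mathbb E(N+1)^{-k}\le k!(2/n)^k$. Hence $\mathbb E\nu^k\lesssim1$ for $k\le4$.

The Dirichlet weights can be coupled so that

$$X_{\omega+j}=X_\omega+\lambda\,(e_j-X_\omega^{b(j)}),\qquad\Pr(\lambda>s)=(1-s)^{N_{b(j)}(\omega)+1},\tag{3}$$

with $\lambda$ independent of $X_\omega$ given $\omega$. In particular, $\mathbb E[\lambda^2\mid\omega]\lesssim\nu^2/n^2$.

The function $\varphi_i(X)=\langle P_0(X),e_i-X^{b(i)}\rangle$ has supremum and Lipschitz constant $O(L_P)$. Also $|\nabla_j\nu_b|\le\nu^2/n$. Therefore

$$|\gamma_i|\lesssim L_P\nu,\qquad n|\nabla_j\gamma_i|\lesssim L_P\nu^2.\tag{4}$$

For bounded $\varphi$, the derivative of $\mathbb E\varphi(\omega)$ in $\pi_\alpha$ is $n\,\mathbb E[\varphi(\omega+\alpha)-\varphi(\omega)]$. In the coordinates $(z,w)$ this reads

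$$D(\mathbb E\varphi)[\dot x]=n\sum_j\mathbb E[\mathcal A_j\nabla_j\varphi],\qquad\mathcal A_j=\dot z_j+\sum_l\dot w_{jl}\nabla_l.\tag{5}$$

This gives $\partial_z\mathcal SP=\mathcal JP$. Together with (4), it gives (a).

Let $\mathcal L_s$ be the likelihood ratio of the counts under $\pi+s\dot\pi$ and under $\pi$. The Poisson generating function gives $\mathbb E[\mathcal L_s\mathcal L_{s'}]=\exp(nss'\|\dot\pi\|_\pi^2)$. Differentiating $k$ times in each variable at zero shows that $\partial_s^k\mathcal L_s|_{s=0}$ has second moment $k!\,n^k\|\dot\pi\|_\pi^{2k}$.

Moreover $\|\dot\pi\|_\pi\lesssim\|\dot x\|_x$. Indeed, $\pi_{(i)}\ge z_i/2$ and $(\sum_j\dot w_{ij})^2\le z_i\sum_j\dot w_{ij}^2/w_{ij}$, and likewise for columns. By Cauchy–Schwarz,

$$|D^k(\mathbb E\varphi)[\dot x,\dots,\dot x]|\le(\mathbb E\varphi^2)^{1/2}\sqrt{k!}\,(C\sqrt n\|\dot x\|_x)^k.$$

Taking $\varphi=\gamma_i$ gives (c). Taking $k=1$, direction $\dot x'$ and $\varphi=n\sum_j\mathcal A_j\nabla_j\gamma_i$ gives (b). ∎

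### A.2 Proof of Lemma 3.3

We use the Poisson (Mecke) identities

$$\mathbb E[K_\alpha\varphi(\omega)]=n\pi_\alpha\mathbb E\varphi(\omega+\alpha),\qquad\mathbb E[K_\alpha(K_{\alpha'}-\mathbf 1_{\alpha=\alpha'})\varphi(\omega)]=n^2\pi_\alpha\pi_{\alpha'}\mathbb E\varphi(\omega+\alpha+\alpha').\tag{6}$$

**Part (a).** Let $f:\mathcal Z\to\mathbb R^d$ have supremum and Lipschitz constant at most 1. We claim that

$$\mathbb E\langle f(X_\omega),X_\omega^b\rangle=\mathbb E[\nu_b\langle f(X_\omega),z^b\rangle]+O(1/n).\tag{7}$$

Expand $X_\omega^b$ as a convex combination. The point $z_0^b$ contributes $O(1/n)$. By (6), the vertices contribute

$$\sum_\alpha n\pi_\alpha\sum_{i\in\alpha,\ b(i)=b}\mathbb E[\lambda_if_i(X_{\omega+\alpha})],$$

where $\lambda_i$ is the weight of the added index. Given $\omega$, this weight has mean $\nu_b/n+O(\nu^2/n^2)$. By (3) and Cauchy–Schwarz, $\lambda_i\|X_{\omega+\alpha}-X_\omega\|_1$ has conditional mean $O(\nu^2/n^2)$. The intensities of the clusters containing $i$, counted with multiplicity, sum to $z_i$. This proves (7).

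Taking $f\equiv\mathbf 1$ gives $\mathbb E\nu_b=1+O(1/n)$. Other constant $f$ then give $\|\mathbb EX_\omega-z\|_1=O(1/n)$.

By (3), replacing $X_{\omega+i}$ by $X_\omega$ in $\gamma_i$ costs $O(L_P\nu^2/n)$. Apply (7) to a multiple of $f_i(X)=\langle P_0(X),e_i-u^b\rangle$. Up to errors $O(L_P/n)$, we get

$$\langle\mathcal SP(x)-P(z_0),z-u\rangle=\sum_b\mathbb E[\nu_b\langle P_0(X_\omega),z^b-u^b\rangle]=\mathbb E\langle P_0(X_\omega),X_\omega-u\rangle.$$

By monotonicity, the last term is at least $\langle P_0(u),\mathbb EX_\omega-u\rangle=\langle P_0(u),z-u\rangle+O(L_P/n)$.

**Part (b). Step 1: reduction to a quadratic form.** The claim is stable under uniform limits of $P$. Replace $P$ by $z\mapsto\mathbb EP((1-s)z+sY)$, where $Y$ has a smooth density compactly supported in the relative interior of $\mathcal Z$, and let $s\to0$. This preserves monotonicity and the Lipschitz bound, so we may assume that $P$ is smooth.

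Let $\dot x=x'-x$. By (5) and integration along the segment, it suffices to prove at each point $x\in\Omega$ that

$$\sum_{i,j}\mathbb E[\mathcal A_i\mathcal A_j(n\nabla_j\gamma_i)]\ge-\frac{CL_P}n\|\dot x\|_x^2.\tag{8}$$

**Step 2: the differences $\nabla_j\gamma_i$.** Integration by parts in (3) gives, for fixed $\omega$ and smooth $\varphi$,

$$\mathbb E\varphi(X_{\omega+j})-\mathbb E\varphi(X_\omega)=\frac{\mathbb E\,D\varphi(X_{\omega+j})[e_j-X_{\omega+j}^{b(j)}]}{N_{b(j)}(\omega+j)}.\tag{9}$$

For $\omega$ containing $i$ and $j$, define

$$k_{ij}(\omega)=\frac{n^2}{N_{b(i)}(\omega)N_{b(j)}(\omega)}\,\mathbb E\big\langle DP(X_\omega)(e_j-X_\omega^{b(j)}),\,e_i-X_\omega^{b(i)}\big\rangle.$$

Apply (9) to $\varphi_i$ at $\omega+i$. If $b(i)\ne b(j)$, this gives $n\nabla_j\gamma_i(\omega)=k_{ij}(\omega+i+j)$.

If $b(i)=b(j)=b$, put $N=N_b(\omega)+2$ and $X=X_{\omega+i+j}$. The factor $\nu_b$ now changes from $n/(N-1)$ to $n/N$, and we get

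$$n\nabla_j\gamma_i(\omega)=\frac{n^2}{N(N-1)}\,\mathbb E\big[\langle DP(X)(e_j-X^b),e_i-X^b\rangle-\varphi_i(X)-\varphi_j(X)\big].$$

Put $\psi_i(\omega)=\nu_{b(i)}(\omega)^2\,\mathbb E\varphi_i(X_\omega)$. By (3), in both cases

$$n\nabla_j\gamma_i(\omega)=k_{ij}(\omega+i+j)-\mathbf 1_{b(i)=b(j)}\big(\psi_i(\omega)+\psi_j(\omega)\big)+O(L_P\nu^3/n),$$

and $|\nabla_l\psi_i|\lesssim L_P\nu^3/n$.

Since $\dot z$ sums to zero in each block, $\sum_{j:\,b(j)=b}\mathcal A_j$ contains only difference operators. Hence the $\psi$-terms and the remainder contribute $O(L_P\|\dot x\|_1^2/n)$ to (8). This is acceptable because $\|\dot x\|_1\lesssim\|\dot x\|_x$.

**Step 3: the main term.** Put $\varrho_{(i)}=\dot z_i-\sum_l\dot w_{il}$ and $\varrho_{(i,l)}=\dot w_{il}$. As in A.1, $\|\varrho\|_\pi\lesssim\|\dot x\|_x$. Let $i(\alpha)$ be the first index of $\alpha$, and let $b(\alpha)$ be its block. The main term is

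$$\sum_{\alpha,\alpha'}\varrho_\alpha\varrho_{\alpha'}\,\mathbb Ek_{i(\alpha)i(\alpha')}(\omega+\alpha+\alpha').$$

By (6), it equals

$$\mathbb E\langle DP(X_\omega)\Xi,\Xi\rangle-\sum_\alpha\frac{\varrho_\alpha^2}{n\pi_\alpha}\,\mathbb Ek_{i(\alpha)i(\alpha)}(\omega+\alpha),\qquad\Xi=\sum_{\alpha:\,K_\alpha>0}\frac{K_\alpha\varrho_\alpha}{\pi_\alpha N_{b(\alpha)}}\big(e_{i(\alpha)}-X_\omega^{b(\alpha)}\big).$$

The vector $\Xi$ sums to zero in each block, so the first term is nonnegative by monotonicity. Also $|k_{i(\alpha)i(\alpha)}(\omega+\alpha)|\lesssim L_P\nu(\omega)^2$, so the second term is $O(L_P\|\dot x\|_x^2/n)$. This proves (8). ∎

### A.3 Proof of Lemma 3.4

**Step 1: feasibility and termination.** Since $c_t\le2q_t$, row $i$ and column $i$ of $v(c_t,M_t)$ together sum to at most $q_{t,i}/2$. Hence all query points lie in $\Omega$.

We have $\|\bar q_t^{\,0}\|_{x_{t-1}}\ge1$ and $n\ge4$. Thus $\beta_t\le1/2$ and $\tau_T\le2A$.

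The array $\tau_tx_t=\tau_{t-1}x_{t-1}+a_t\bar q_t$ is nondecreasing, so all entries of $x_t$ are $\gtrsim1/(d^2AG)$. Also $\mu_t\lesssim1$. Therefore the right side of (1) is at least a known number $\beta_{\min}=e^{-O(\Lambda)}$. Take $T_{\max}=1+\log(AG)/\beta_{\min}$.

**Step 2: existence.** Given a trial pair $(\beta,q)\in[\beta_{\min},\bar\beta_t]\times\mathcal Z$, form the quantities in step 2 of the algorithm. Map $\beta$ to the right side of (1). Map $q$ to the minimizer over $q'\in\mathcal Z$ of

$$\langle\hat\ell_t,q'\rangle+a_tg(q')+V(q',y_{t-1})+\sum_i\int_0^{q_i'}\log\frac{\min\{2s,\max\{s,c_{t-1,i}\}\}}{c_{t-1,i}}\,ds.$$

The integrands are nondecreasing, so this function is strictly convex. Its minimizer is therefore unique and continuous in $(\beta,q)$. The minimizer is positive because the entropy has slope $-\infty$ at the boundary. Brouwer's theorem gives a fixed point, which satisfies (1) and (2).

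**Step 3: messages.** Each coordinate of $\mathcal SQ(x)$ or $\mathcal JQ(x)s_t$ is the expectation of a linear combination of coordinates of $Q$ at $O(d)$ random points. The coefficients have total absolute value $O(n^2)$.

Using the shared random string, all nodes evaluate the same combinations with their own oracles and return batch averages. The server averages the replies and subtracts the same expression for $F_1$. One sample is unbiased and has variance $O(n^4(\delta^2+\sigma^2))$. By Chebyshev's inequality and a union bound, polynomial batches give accuracy $\zeta e^{-O(\Lambda)}$ in all coordinates and rounds with probability at least $1-p$.

For step 1 of the algorithm, interpolate at $k$ equally spaced points of $[0,\bar\beta_t]$. Along this segment $x\ge x_{t-1}/2$, so $\bar\beta_t\sqrt n\,\|\bar q_t^{\,0}-x_{t-1}\|_x\lesssim1$. By Lemma 3.2(c), the interpolation error is $O(\delta C^k/\sqrt{k!})$. Since $\delta/\zeta=e^{O(\Lambda)}$, some $k=O(\Lambda)$ makes it at most $\zeta/2$. Errors in the data are amplified by at most $2^k=e^{O(\Lambda)}$. ∎

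### A.4 Proof of Lemma 3.5

We use summation by parts in the form

$$\Big|\sum_t\langle W_t,E_t-E_{t-1}\rangle\Big|\le\Big(2\max_t\|W_t\|_1+\sum_{t\ge2}\|W_t-W_{t-1}\|_1\Big)\max_t\|E_t\|_\infty.\tag{10}$$

The bracket is $O(1+\mathcal D)$ when $W_t$ is $c_t$, $c_tc_t^\top$ or $\tilde c_t\tilde c_t^\top$. It is $O(A(1+\mathcal D))$ for $W_t=\tau_{t-1}\tilde c_t\tilde c_t^\top$.

**Step 1: the query path is short.** Put $I_t=I(x_{t-1},x_t)$. We claim that

$$\sum_t\beta_t\lesssim\Lambda,\qquad\sum_t\beta_t\|\bar q_t\|_{x_t}^2\lesssim\Lambda(1+\mathcal D),\qquad\sum_t\frac{I_t}{\beta_t}\lesssim\Lambda(1+\mathcal D).\tag{11}$$

The first bound follows from $\beta_t\le\log(\tau_t/\tau_{t-1})$.

For the others, let $E_t=\log(\tau_tx_t/(\tau_0x_0))$. Its entries are nondecreasing and lie in $[0,C\Lambda]$. Put $\chi_t=\langle\bar q_t,E_t-E_{t-1}\rangle$. Since $\bar q_t\le(c_t,c_tc_t^\top)$, inequality (10) gives $\sum_t\chi_t\lesssim\Lambda(1+\mathcal D)$.

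From $\log s\ge1-1/s$ we get $E_t-E_{t-1}\ge\beta_t\bar q_t/x_t$, which proves the second bound. The third follows from

$$I_t/\beta_t=\langle\log(x_t/x_{t-1}),\bar q_t-x_{t-1}\rangle\le\chi_t+\|x_{t-1}\|_1\log(\tau_t/\tau_{t-1}).$$

**Step 2: regret.** Put $\ell_t=\tau_t(U+R)(x_t)-\tau_{t-1}(U+R)(x_{t-1})$. Then $\ell_t=\hat\ell_t+h_t+O(A\zeta)$. Condition (2) gives

$$\langle\hat\ell_t+\log(c_t/c_{t-1}),q_t-u\rangle+a_t(g(q_t)-g(u))\le V(u,y_{t-1})-V(u,q_t)-V(q_t,y_{t-1}).$$

The definition of $y_t$ gives

$$\langle h_t,q_t-u\rangle=V(q_t,y_t)+V(u,q_t)-V(u,y_t).$$

If $c_{t,i}>c_{t-1,i}$, then $q_{t,i}=c_{t,i}$. If $c_{t,i}<c_{t-1,i}$, then $q_{t,i}=c_{t,i}/2$. Since $a\log(a/b)\ge a-b$, in all cases

$$q_{t,i}\log\frac{c_{t,i}}{c_{t-1,i}}\ge\tfrac14|c_{t,i}-c_{t-1,i}|+\tfrac34(c_{t,i}-c_{t-1,i}).$$

Moreover $\|c_T\|_1\ge\|c_0\|_1$, $\langle\log(c_T/c_0),u\rangle\le B\log(2d)$ and $V(u,y_0)\le B\log d$. Summing over $t$ yields

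$$\mathrm{Reg}(u):=\sum_t\big[\langle\ell_t,q_t-u\rangle+a_t(g(q_t)-g(u))\big]\le C\Lambda-\mathcal D/4+\mathcal E.\tag{12}$$

**Step 3: from regret to the gap.** Let $\Psi_t=\big((U+R)(x_t),\,\mathcal JP(x_t)/n\big)$ and $\bar u=(u,0)$, with second components deleted in mode II. We have

$$\bar q_t-x_t=\frac{\tau_{t-1}}{a_t}(x_t-x_{t-1}),\qquad\bar q_t-x_{t-1}=\frac{\tau_t}{a_t}(x_t-x_{t-1}).$$

Hence

$$\langle\tau_t\Psi_t-\tau_{t-1}\Psi_{t-1},\bar q_t-\bar u\rangle=\tau_t\langle\Psi_t,x_t-\bar u\rangle-\tau_{t-1}\langle\Psi_{t-1},x_{t-1}-\bar u\rangle+\frac{\tau_{t-1}}{\beta_t}\langle\Psi_t-\Psi_{t-1},x_t-x_{t-1}\rangle.$$

By Lemma 3.3(b), monotonicity of $F-P$, and (11), the last terms sum to at least

$$-C(AL_P/n)\Lambda(1+\mathcal D)=-C\kappa(1+\mathcal D).$$

Convexity gives $a_tg(q_t)\ge\tau_tg(z_t)-\tau_{t-1}g(z_{t-1})$. The terms at $t=0$ are $O(\tau_0G)=O(1)$. Therefore

$$\mathrm{Reg}(u)+\mathcal W\ge\tau_T\big[\langle\Psi_T,x_T-\bar u\rangle+g(z_T)-g(u)\big]-C-C\kappa\mathcal D.$$

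By Lemmas 3.3(a) and 3.2(a), and monotonicity of $F-P$,

$$\langle\Psi_T,x_T-\bar u\rangle\ge\langle F(u),z_T-u\rangle-CL_P/n.$$

Finally, $\tau_TL_P/n\le1$. Combine these bounds with (12) and maximize over $u$. ∎

### A.5 Proof of Lemma 3.6

Since $a_t\le2\beta_t\tau_{t-1}$, rule (1) gives

$$a_t\delta\mu_t\le2\theta\sqrt{\tau_{t-1}/A}\le2\theta.\tag{13}$$

The triangle inequality for $H$ through $y_{t-1}$ gives

$$\sum_t\mu_t^2\le2\mathcal D+2\mathcal E.\tag{14}$$

**Step 1: linearization.** Put $x_t^0=(1-\beta_t)x_{t-1}+\beta_t\bar q_t^{\,0}$, $\ \dot x=\bar q_t-\bar q_t^{\,0}$ and $\bar m=\max(\bar q_t,\bar q_t^{\,0})$. The $w$-part of $\dot x$ has $\ell_1$-norm $O(\|c_t-c_{t-1}\|_1)=O(\mu_t^2)$. Hence $\|\dot x\|^2_{\bar m}\lesssim\mu_t^2$.

Let $\Sigma$ be the Hessian of one coordinate of $R$ at $x=(1-s)x_t^0+sx_t$. We have $x\ge sx_t$ and $x\ge x_{t-1}/2$. Apply Lemma 3.2(b) to a coordinate direction and a signed copy of $\bar m$. With (1), this gives for every $k$

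$$\sum_l|\Sigma_{kl}|\,\bar m_l\lesssim\delta\sqrt n\,\|\bar m\|_x\lesssim\frac\delta{\beta_t\sqrt s}.$$

Since $\Sigma$ is symmetric, the arithmetic-geometric mean inequality gives

$$|\dot x^\top\Sigma\dot x|\le\sum_{k,l}|\Sigma_{kl}|\,\bar m_l\,\frac{\dot x_k^2}{\bar m_k}\lesssim\frac{\delta\mu_t^2}{\beta_t\sqrt s}.$$

Apply Taylor's formula at $x_t$, where $x_t-x_t^0=\beta_t\dot x$. Bound the $w$-part of the linear term by Lemma 3.2(a). We obtain

$$R(x_t)-R(x_t^0)=\beta_tJ_ts_t+O(\beta_t\delta\mu_t^2).$$

By (13), it follows that $h_t=a_tr_t+O(\theta\mu_t+A\zeta)$ in $\ell_\infty$.

Also $\|a_tr_t\|_\infty\lesssim a_t\delta\mu_t\lesssim\theta$, so $\|h_t\|_\infty\le1$ for small $\kappa$. In each block, $y_t$ is proportional to $q_t\circ e^{-h_t}$. The bound $e^{-s}\le1-s+s^2$ on $[-1,1]$ therefore gives $V(q_t,y_t)\le\sum_iq_{t,i}h_{t,i}^2$.

Put $\mathcal R=\sum_ta_t^2\sum_i\tilde c_{t,i}r_{t,i}^2$. Sum over $t$, use (14), and absorb the term $C\theta^2\mathcal E$. This gives

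$$\mathcal E\lesssim\mathcal R+\theta^2(1+\mathcal D).\tag{15}$$

**Step 2: learning.** By (13), $\eta_t\|s_t\|^2_{\tilde c_t}\le4\eta_t\mu_t^2\le1$. Since $\|J_t\|_\infty\le C_1\delta$, clipping moves no entry away from $J_t$. Expanding the square in row $i$,

$$\sum_j\tilde c_{t,j}\big[(M_{t+1}-J_t)_{ij}^2-(M_t-J_t)_{ij}^2\big]\le-2\eta_t\hat r_{t,i}r_{t,i}+\eta_t\hat r_{t,i}^2\le-\eta_t(r_{t,i}^2-\zeta^2).\tag{16}$$

Now put $E_t=M_{t+1}\circ(M_{t+1}-2J_t)$. Entrywise,

$$(M_t-J_t)^2-(M_{t+1}-J_t)^2=E_{t-1}-E_t-2M_t\circ(J_t-J_{t-1}).$$

Multiply (16) by $\tau_{t-1}\tilde c_{t,i}$ and sum over $i$ and $t$. By (10), the $E$-terms contribute $O(A\delta^2(1+\mathcal D))$. Replacing $\tilde c_t$ by $c_t$ in the remaining term costs $O(A\delta^2\mathcal D)$. Since $\tau_{t-1}\eta_t=a_t^2\delta^2A/(16\theta^2)$ and $\sum_ta_t^2\zeta^2\lesssim\theta^2$, we get

$$\mathcal R\le\theta^2\big(32\,\mathcal G+C(1+\mathcal D)\big),\qquad\mathcal G:=-\frac1{A\delta^2}\sum_t\tau_{t-1}\big\langle c_tc_t^\top,\,M_t\circ(J_t-J_{t-1})\big\rangle.\tag{17}$$

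**Step 3: mode I.** Insert the definition of $v$ into $\mathcal W$. By (10), the part of $v$ that does not involve $M_t$ contributes $O((A\delta/n)(1+\mathcal D))$. For the other part, write

$$\tau_tJ_t-\tau_{t-1}J_{t-1}=\tau_{t-1}(J_t-J_{t-1})+a_tJ_t.$$

The terms $a_tJ_t$ contribute $O(A\delta/n)$. Since $A\delta/n=\kappa/\Lambda$,

$$\mathcal W\le-\frac\kappa\Lambda\cdot\frac{\mathcal G}{48BC_1}+C\kappa(1+\mathcal D).$$

By (17) and $\theta^2=\kappa^2/\Lambda$,

$$\mathcal W\le-\frac{\mathcal R}{1536\,BC_1\kappa}+C\kappa(1+\mathcal D).$$

For small $\kappa$, the negative term cancels the contribution of $\mathcal R$ to $2\mathcal E$ in (15). This proves the lemma in mode I.

**Step 4: mode II.** Integrating Lemma 3.2(b) along $[x_{t-1},x_t]$ gives $\|J_t-J_{t-1}\|_\infty\lesssim\delta\sqrt{nI_t}$. By Cauchy–Schwarz and (11),

$$|\mathcal G|\lesssim\sqrt n\,\Big(\sum_t\beta_t\Big)^{1/2}\Big(\sum_tI_t/\beta_t\Big)^{1/2}\lesssim\sqrt n\,\Lambda(1+\mathcal D).$$

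Here $\theta^2\sqrt n\,\Lambda=\kappa^2$, so (15) and (17) give $\mathcal E\lesssim\kappa^2(1+\mathcal D)$. ∎

### A.6 Proofs of Theorem 3.7 and Corollary 3.8

**Accuracy.** Fix $\kappa$ small enough. Lemmas 3.5 and 3.6 give

$$\tau_T\,\mathrm{Gap}(z_T)+\mathcal D/8+\mathcal E\lesssim\Lambda.$$

All three terms are nonnegative, and $\tau_T\ge\Lambda/\varepsilon$. Hence $\mathrm{Gap}(z_T)\lesssim\varepsilon$. By (14), (11) and Cauchy–Schwarz, we also have

$$\sum_t\mu_t^2\lesssim\Lambda,\qquad\sum_t\beta_t\|\bar q_t\|_{x_t}\lesssim\Lambda^{3/2}.\tag{18}$$

**Number of iterations.** We classify the iterations by the term that attains the minimum in (1).

*Third term.* Such an iteration satisfies

$$1=(\delta\sqrt A/\theta)^{2/3}\,(\beta_t\sqrt{\tau_{t-1}})^{2/3}\,(\mu_t^2)^{1/3}.$$

We have $\sum_t\beta_t\sqrt{\tau_{t-1}}\le\sum_ta_t/\sqrt{\tau_t}\lesssim\sqrt A$. By Hölder's inequality and (18), there are $O((\delta A/\theta)^{2/3}\Lambda^{1/3})$ such iterations.

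*Second term.* Here $\beta_t\|\bar q_t\|_{x_t}=n^{-1/2}$. By (18), there are $O(\sqrt n\,\Lambda^{3/2})$ such iterations.

*First term, with $t\ge2$ and $\beta_t\le2\beta_{t-1}$.* Since $\bar q_t^{\,0}\le3\bar q_{t-1}$, we get $\beta_{t-1}\|\bar q_{t-1}\|_{x_{t-1}}\ge n^{-1/2}/6$. Again there are $O(\sqrt n\,\Lambda^{3/2})$ such iterations.

Every remaining iteration with $t\ge2$ has $\beta_t>2\beta_{t-1}$. At most $\log_2(1/\beta_{\min})=O(\Lambda)$ of these can be consecutive. Therefore

$$T=\tilde O\big(\sqrt n+(\delta A/\theta)^{2/3}\big).$$

Each iteration takes $O(\Lambda)$ rounds. Substituting $A$, $n$ and $\theta$ gives both bounds of the theorem. In mode I we also use $\sqrt{\delta/\varepsilon}\le(\delta/\varepsilon)^{2/3}$.

**The corollary.** The proofs never use that $F_1$ is one of the summands of $F$; it only has to be known to the server. Replacing it by $0$ gives $Q=F$, which is monotone and $L$-Lipschitz. Mode I then takes $\tilde O((L/\varepsilon)^{2/3})$ rounds. Run this method or mode II, whichever has the smaller bound, and stop if that bound is exceeded.

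Every point of $\mathcal Z$ has gap $O(G)$, so $p=\varepsilon/G$ gives $\mathbb E\,\mathrm{Gap}\lesssim\varepsilon$. Rescaling $\varepsilon$ by a constant completes the proof. ∎
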